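# A short proof that random exploration optimizes immediate reward

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples are needed to learn a controller from immediate reward by trying random actions. Schuurmans and Greenwald (1999) bounded this number for their procedure DC-learn. Their argument combines an analysis of exploration time with the sample bounds of VC-theory, which rest in turn on double sampling.

We give a complete proof that needs no second sample, no symmetrization and no concentration inequality. The idea is that if bad controllers often survive a sample, then the controllers must exhibit many different patterns of failure on that same sample. Counting these patterns with the binomial theorem gives one inequality, which bounds both the error of the procedure and its exploration time. The resulting bound has explicit constants, and is linear in the VC-dimension $d$ where the original has $d^2\ln d$.

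## Introduction

Learning from reward is harder to analyze than learning from labels, because an example only tests the controllers that would have chosen the observed action. This difficulty is already present in *associative* reward learning, where actions have no influence on later states (Barto & Anandan 1985; Kaelbling 1994). Schuurmans and Greenwald (1999) used this setting to compare learning a controller directly with learning a model of the reward. Their main data-complexity theorem, Proposition 1 of their paper, concerns a direct learner that explores at random in rounds. It states that, for a controller class of VC-dimension $d$, this learner reaches accuracy $\epsilon$ with confidence $1-\delta$ after an expected

$$O\!\left(\frac1\epsilon\Big(d^2\ln d\,\ln\frac1\epsilon+\ln\frac1\delta\Big)\right) \tag{1}$$

examples.

Related problems are now studied under the name of learning with *bandit feedback*. Daniely *et al.* (2011) reduce the case of one correct action per state to supervised learning by guessing actions uniformly, and Hanneke *et al.* (2026a) obtain sharper rates for that case with a more elaborate learner. Hanneke *et al.* (2026b) allow several correct actions, given prior knowledge about the reward model. For random exploration, the shortest existing route we know of passes through the $\epsilon$-net theorem (Haussler & Welzl 1987; Blumer *et al.* 1989), and nearly all the work then lies inside that theorem.

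In this paper we replace that work by a few lines of counting. We first fix the model, and then prove the theorem without relying on any outside result. Next we examine the number of rounds, which the original procedure does not give explicitly, and show that (1) holds in all regimes only if this number may depend on the data. Finally, we compare the proof with earlier ones.

## Formulation

The world draws states $s\in S$ independently from a distribution $\mathrm P_S$. The learner answers each state with an action $a$ from a finite set $A$ of size $K\ge2$, and receives a reward $m_w(s,a)\in\{0,1\}$. A state may have several successful actions. The *error* of a controller $c:S\to A$ is one minus its expected reward:

$$\mathrm{err}(c)=\mathrm P_S\{s: m_w(s,c(s))=0\}.$$

An example $\langle s,a,r\rangle$ *tries* $c$ if $c(s)=a$, and *refutes* $c$ if in addition $r=0$. A controller *survives* a sample if no example in it refutes the controller.

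A class $C$ of controllers *shatters* states $s_1,\dots,s_k$ if there are two-element sets $B_1,\dots,B_k\subseteq A$ such that every sequence in $B_1\times\dots\times B_k$ equals $(c(s_1),\dots,c(s_k))$ for some $c\in C$. The class has *dimension at most $d$* if it shatters no $d+1$ states. For two actions this is the VC-dimension. In general it is the dimension of Natarajan (1989). It is the smallest of the generalized dimensions that Ben-David *et al.* (1995) show to characterize learnability, so our upper bounds hold for those as well.

As in (1), asymptotic notation treats $K$ as a constant, and logarithms inside it are read as at least 1. We make the customary assumption that the events considered are measurable, which is automatic if $S$ or $C$ is countable.

## Direct-control learning

The problem and the procedure are those of Schuurmans and Greenwald.

**Problem: Batch DC-learning.** The learner knows $\epsilon,\delta\in(0,1)$ and a class $C$ that contains a controller which always earns reward 1. Whatever $\mathrm P_S$ and $m_w$ are, it must output a controller of error at most $\epsilon$ with probability at least $1-\delta$.

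**Procedure: DC-learn.** Answer every state with an independent, uniformly random action. Group the examples into rounds, closing a round as soon as its examples have tried every $c\in C$. After sufficiently many rounds, output any surviving controller.

The original description appeals to PAC bounds to say how many rounds are sufficient. We show that any stopping rule is correct once it has seen enough examples, and we bound the cost of the two natural rules.

**Proposition 1.** Let $C$ have dimension at most $d$, where $d\ge1$, and put

$$n=\left\lceil\frac{3K}{\epsilon}\Big(d\ln\frac{K^3}{\epsilon}+\ln\frac1\delta\Big)\right\rceil,\qquad \ell=9Kd\ln K+3K+1 .$$

DC-learn solves the batch DC-learning problem under any stopping rule that collects at least $n$ examples. Moreover:

(a) If it stops at the end of the round containing the $n$th example, its expected sample size is at most
$$n+\ell=O\!\left(\frac1\epsilon\Big(d\ln\frac1\epsilon+\ln\frac1\delta\Big)\right).$$
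In particular, (1) holds.

(b) If it stops after exactly $n$ rounds, its expected sample size is at most
$$n\ell=O\!\left(\frac1\epsilon\Big(d^2\ln\frac1\epsilon+d\ln\frac1\delta\Big)\right).$$

The proof compares a lower bound and an upper bound on a number of patterns. The lower bound is the key step.

**Lemma 1 (Missed sets force many patterns).** Let $z_1,\dots,z_t$ be independent draws from one distribution, and let $\mathcal F$ be a family of sets, each of probability at least $\eta>0$. Call $I\subseteq\{1,\dots,t\}$ a *pattern* if $I=\{i:z_i\in F\}$ for some $F\in\mathcal F$. Let $N$ be the number of patterns, and let $p$ be the probability that some $F\in\mathcal F$ contains none of the draws. Then

$$p\,(1+\eta)^t\le \mathrm E N .$$

(Proof) Fix $I$, and first reveal the draws with indices outside $I$. With probability at least $p$, some $F\in\mathcal F$ contains none of them. For any such outcome, fix one such $F$. The remaining $|I|$ draws all fall in $F$ with probability at least $\eta^{|I|}$, and in that case $I$ is a pattern. Therefore

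$$\mathrm EN=\sum_I \mathrm P(I\text{ is a pattern})\ \ge\ \sum_I p\,\eta^{|I|}=p\,(1+\eta)^t. \qquad\square$$

(The set $F$ serves only to bound a conditional probability, so it need not be chosen measurably.)

The upper bound is the familiar growth lemma (Vapnik & Chervonenkis 1971; Sauer 1972; Shelah 1972), in its multi-valued form (Natarajan 1989; Haussler & Long 1995). We include the standard induction, carrying along the weight $x$ that is usually introduced afterwards to estimate a binomial sum. A set $H\subseteq A^t$ is viewed as a class of functions on $\{1,\dots,t\}$.

**Lemma 2 (Small dimension allows few patterns).** Let $q=\binom K2$ and $0<x\le1$. If $H\subseteq A^t$ has dimension at most $d$, then

$$x^d\,|H|\le(1+qx)^t .$$

(Proof) Use induction on $t$. If $t=0$ or $d=0$, then $|H|\le1$ and the claim holds. Otherwise let $H'$ be the set of prefixes of length $t-1$ of members of $H$. For each pair $\{a,b\}$ of distinct actions, let $H_{ab}$ be the set of prefixes that extend in $H$ by both $a$ and $b$. A prefix with $j$ extensions lies in $\binom j2$ of these sets, and $j\le1+\binom j2$, so

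$$|H|\le|H'|+\sum_{\{a,b\}}|H_{ab}| .$$

The set $H'$ has dimension at most $d$. Each $H_{ab}$ has dimension at most $d-1$, since any coordinates it shatters, together with coordinate $t$, are shattered by $H$. Hence $x^d|H|\le(1+qx)^{t-1}+qx\,(1+qx)^{t-1}=(1+qx)^t$. $\square$

(Proof of Proposition 1) The actions do not depend on the past, so we may regard the procedure as reading from an infinite sequence of independent, identically distributed examples. We claim that for *every* 0-1 reward model, every $0<\epsilon\le1$ and every integer $t\ge0$,

$$\mathrm P\big(\text{some }c\in C\text{ with }\mathrm{err}(c)\ge\epsilon\text{ survives the first }t\text{ examples}\big)\le\Big(\frac{K^3}{\epsilon}\Big)^{d}e^{-\epsilon t/(3K)}. \tag{2}$$

For each $c$ with $\mathrm{err}(c)\ge\epsilon$, put into $\mathcal F$ the set of examples that refute $c$. This set has probability $\mathrm{err}(c)/K$, which is at least $\eta=\epsilon/K$. On a given sample, its pattern is determined by $(c(s_1),\dots,c(s_t))$, and these sequences form a set of dimension at most $d$. Apply the two lemmas with $x=\eta/K^2$, so that $qx\le\eta/2$. The probability in (2) is then at most

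$$x^{-d}\left(\frac{1+\eta/2}{1+\eta}\right)^{t}\le x^{-d}\,(1-\eta/3)^t\le x^{-d}e^{-\eta t/3},$$

where the first inequality uses $\eta\le1/2$. This proves (2).

*Correctness.* The perfect controller always survives, so there is a controller to output. The output has survived the first $n$ examples. By (2) with $t=n$, it has error $\epsilon$ or more with probability at most $\delta$.

*Length of a round.* The length $L$ of a round does not depend on the rewards, so we may compute it in the world where every reward is 0. There, every controller has error 1, and being tried is the same as being refuted. Thus (2) with $\epsilon=1$ gives $\mathrm P(L>t)\le K^{3d}e^{-t/(3K)}$, and

$$\mathrm EL=\sum_{t\ge0}\mathrm P(L>t)\le1+\int_0^\infty\min\{1,\,K^{3d}e^{-u/(3K)}\}\,du=\ell .$$

*Sample size.* Each round starts on fresh examples and so has expected length at most $\ell$, which gives (b). For (a), the round containing example $n$ has closed by the time examples $n+1,n+2,\dots$ have tried every controller. The number of further examples this takes is distributed as $L$, so the expected total is at most $n+\ell$. $\square$

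## Counting rounds

Rule (a) achieves (1) for all values of the parameters. Rule (b) achieves it whenever $\ln\frac1\delta=O(d\ln d\,\ln\frac1\epsilon)$, but in general it has a term $d\ln\frac1\delta$ where (1) has $\ln\frac1\delta$. The original proof sketch meets the same issue: multiplying a PAC number of rounds by $O(d\ln d)$ examples per round also multiplies the confidence term.

The next proposition shows that this factor $d$ is unavoidable if the number of rounds is fixed in advance. It plays no part in the proof above.

**Proposition 2.** For each $d\ge2$ there is a two-action class of VC-dimension $d$ with the following property. Suppose DC-learn, run for a number of rounds $R$ fixed in advance, solves the batch DC-learning problem with $\epsilon=1/4$ and $\delta<1/2$. Then under some state distribution its expected sample size is at least $\frac d2\log_{16}\frac1{2\delta}$.

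(Proof) Let $S=\{1,\dots,d^2\}$ and $A=\{0,1\}$. Let $C$ consist of the controllers that take action 1 in at most $d$ states. This class has VC-dimension $d$.

First let $\mathrm P_S$ be uniform on $\{1,2\}$, and consider two worlds. In the first, only action 0 is ever rewarded. The second is the same except in state 2, where only action 1 is rewarded. Both have a perfect controller in $C$. With probability $16^{-R}$, every round consists of the state-action pair $(1,0)$ followed by $(1,1)$. This history looks the same in both worlds. So in one of the worlds, given this history, the output fails in state 2 with probability at least $1/2$. Such an output has error at least $1/2$. Hence $\delta\ge16^{-R}/2$, that is, $R\ge\log_{16}\frac1{2\delta}$.

Now let $\mathrm P_S$ be uniform on $S$. The first $d$ states drawn from the start of a round are distinct with probability at least $1-\binom d2/d^2\ge1/2$. In that case some controller disagrees with all $d$ chosen actions, and the round is still open. Each round therefore has expected length at least $d/2$, and $R$ rounds cost at least $Rd/2$ examples in expectation. $\square$

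Taking $d$ large and then $\delta$ small shows that no preassigned number of rounds achieves (1) with a constant independent of $d$ and $\delta$. The full statement therefore requires a data-dependent number of rounds, such as the one in rule (a).

## Comparison

The argument sketched by Schuurmans and Greenwald has two parts. It bounds the length of a round by $O(d\ln d)$ through the class of negated controllers, and it imports PAC bounds to establish accuracy. In our proof both parts are instances of (2), and nothing is imported.

A more demanding comparison is with applying the $\epsilon$-net theorem directly to the sets of refuting examples, in the spirit of Daniely *et al.* (2011). For fixed $K$ that route also gives the rate in Proposition 1(a), so our contribution is the proof and not the rate. The usual proof of the $\epsilon$-net theorem (Haussler & Welzl 1987; Blumer *et al.* 1989), following Vapnik and Chervonenkis (1971), needs the growth lemma and four further steps:

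1. Draw a second sample, and use a binomial tail estimate to show that a set missed by the first sample is probably hit often by the second.
2. Condition on the combined sample and permute it at random.
3. Bound the chance that all the hits of one pattern land in the second half, and take a union bound over patterns.
4. Estimate a binomial sum, and solve an inequality that involves both $t$ and $\ln t$.

Write $\Pi(t)$ for the largest possible number of patterns on $t$ points. Steps 1–3 give $p\le2\,\Pi(2t)\,2^{-\eta t/2}$ once $\eta t$ exceeds a constant. Lemma 1 replaces these three steps by one conditioning and the binomial theorem, and gives

$$p\le\Pi(t)\,(1+\eta)^{-t}$$

for every $t$. Step 4 disappears because Lemma 2 keeps its weight. The two lemmas thus also prove the $\epsilon$-net theorem itself.

There are other ways around symmetrization. Catoni (2004) uses PAC-Bayesian inequalities, but retains a shadow sample. Nets can also be extracted from $\epsilon$-approximations (see Mustafa & Varadarajan 2017), and Csikós and Mustafa (2020) obtain approximations without symmetrization. These arguments prove a two-sided statement first and rely on concentration bounds.

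Two older ideas are close in spirit to Lemma 1. Dudley (1978) bounds packing numbers by showing that a random sample carries many patterns and then invoking the growth lemma. Clarkson and Shor (1989) count configurations by bounding from below the probability that each appears in a random sample. We do not know of an earlier source for Lemma 1 itself.

## Conclusions

The data-complexity of direct-control learning follows from counting failure patterns on a single sample in two ways. If bad controllers survive $t$ examples with probability $p$, the expected number of patterns is at least $p(1+\epsilon/K)^t$, whereas a class of small dimension has few patterns. Applied to the true world, this comparison shows that DC-learn is accurate. Applied to a world without rewards, it shows that the rounds are short.

**Future work.** Lemma 1 concerns controllers that are never refuted, which is what the problem requires when a perfect controller exists. With noisy rewards, one must also control those that are refuted unusually rarely. It would be interesting to find an equally direct count that gives the best rates in that setting.
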